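# Sharp Generalization Rates for Geometric Graph Neural Networks with Diffusion Filters and Rough Sampling Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cerviño and Ribeiro bound the generalization gap of a graph neural network (GNN), trained on one $\epsilon$-graph of $N$ points from a $d$-dimensional manifold, by $(\log N/N)^{1/(d+4)}$, with $\epsilon$ of the same order. We determine how far this bound can be improved for fixed architectures with heat diffusion filters, bounded signals and a Lipschitz loss averaged over the nodes. The bound turns out to hold for every sampling distribution, and in that generality it is tight. When the density is bounded above, the exponent improves from $\frac1{d+4}$ to $\frac12-\frac1{d+4}$. For $d\ge2$ no larger exponent is possible, even for a fixed bandlimited signal and a fixed, possibly discontinuous, density bounded above and below. Both upper bounds follow from one estimate that uses no geometry: up to logarithmic terms, the gap is at most $\sqrt{(1+D)/N}$, where $D$ bounds the expected weighted degree.

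## I. Introduction

A geometric graph connects nearby points of a random sample. A GNN trained on one such graph is later run on others, so one needs to know whether its training loss predicts its loss on a new sample. Wang, Cerviño and Ribeiro [1] address this by comparing both graphs with a manifold neural network (MNN). Their bound inherits the error of approximating a differential operator, and its exponent decreases with the dimension.

The two graphs share the same approximation bias, however, so the bias need not enter the gap. One might then expect the classical rate $N^{-1/2}$. The main contribution of this paper is to show that, under the distributional hypotheses stated in [1], the best exponent lies strictly between these two, and to compute it.

**GNN Generalization via Node Deletion.** Let $R_E(\mathbf H)$ be the loss of a GNN with parameters $\mathbf H\in\mathcal H$ on the training graph. Let $R_S(\mathbf H)=\mathbb E R_E(\mathbf H)$ be its expected loss on a new graph of the same size. Following [1], the generalization gap and the bandwidth at confidence $1-\delta$ are
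$$GA=\min_{\mathbf H\in\mathcal H}R_S(\mathbf H)-\min_{\mathbf H\in\mathcal H}R_E(\mathbf H),\qquad \epsilon_*=\Big(\frac{\log(N/\delta)}N\Big)^{\frac1{d+4}}.\tag{1}$$

**Theorem (Informal).** *Consider GNNs of fixed architecture with heat diffusion filters, bounded signals and a node-averaged Lipschitz loss. Take $\epsilon=\epsilon_*$ and $\delta=1/N$.*

1. *Over all sampling distributions, the worst-case gap has order $(\log N/N)^{\frac1{d+4}}$.*
2. *Over all densities bounded by a sufficiently large constant, it has order $(\log N/N)^{\frac12-\frac1{d+4}}$.*
3. *For $d\ge2$ and every $\eta>0$, there are a density on the flat torus, bounded above and below, and a bandlimited signal, both independent of $N$, for which $|GA|\ge N^{-\frac12+\frac1{d+4}-\eta}$ with probability tending to one.*

The rate of [1] is thus exactly the distribution-free rate. Under the density bounds of [1], the best exponent is larger by the factor $(d+2)/2$, and it increases with the dimension.

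**Related Works and Significance.** The bounds of [1] and of its companion [2] rest on the spectral convergence of graph Laplacians [4]. Keriven and Viegas [3] separate the estimation error on one graph from the error of transfer to a limit, and control the former by worst-case bounded differences. For diffusion filters, an argument of that kind gives $D/\sqrt N$. We obtain $\sqrt{D/N}$ and show that it is attained.

For Laplacian eigenpairs, García Trillos, Li and Venkatraman [5] prove the rate $N^{-2/(d+4)}$, up to logarithms, for smooth densities. Divol [6] removes the smoothness and compares the eigenvalues with those of the population operator at the same bandwidth, with error $(N\epsilon^d)^{-1/2}$. Our rate $(N\epsilon^2)^{-1/2}$ for the gap is polynomially smaller when $d\ge3$, and it needs no eigengap, Poincaré inequality or lower density bound. Li, García Trillos, Li and Suchan [7] use a leave-one-out analysis to prove eigenvalue fluctuations of order $N^{-1/2}$ for $C^{2,\alpha}$ densities. Our Theorem 3 shows that, for the risk of a GNN on a surface, a discontinuity at a single point can destroy that order.

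Several ingredients are borrowed. We use the entropy method [8]. Relating fluctuations to local currents is standard for random conductances [9], [10]. Our singular density adapts the examples of Piccinini and Spagnolo [11] and Kellogg [12]. The interpolation kernel in Appendix D comes from [13], [14]. The anti-concentration step is an integration by parts in the style of Stein's method; see [15] for related lower bounds on fluctuations.

**Organization.** Section II defines the networks and graphs. Section III gives the upper bounds, and Section IV gives the examples that match them. Section V concludes. The main proofs are in the appendices.

## II. Preliminaries

### A. Diffusion Filters and Graph Neural Networks

Consider a graph on $N\ge2$ nodes with symmetric weights $w_{ij}\ge0$ and $w_{ii}=0$. Its Laplacian is $(\mathbf Lu)_i=\sum_jw_{ij}(u_i-u_j)$, and its largest degree is $\Delta=\max_i\sum_jw_{ij}$. For graph signals we write
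$$\langle u,v\rangle=\frac1N\sum_iu_iv_i,\qquad \|u\|_2^2=\langle u,u\rangle,\qquad\|u\|_1=\frac1N\sum_i|u_i|,$$
$$\mathcal E(u,v)=\langle u,\mathbf Lv\rangle=\frac1{2N}\sum_{i,j}w_{ij}(u_i-u_j)(v_i-v_j),\qquad \mathcal E(u)=\mathcal E(u,u).$$
The matrix $e^{-t\mathbf L}$ is symmetric and stochastic, so it contracts $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$.

A *diffusion filter* has frequency response $\sum_{k<K}h_ke^{-k\lambda}$. These are the responses that define manifold convolutions in [1]. They are low-pass in the sense of [1] when $h_0=0$. The GNN $\mathbf\Phi(\mathbf H,\mathbf L,\mathbf x)$ has layers
$$\mathbf x_l^p=\sigma\Big(\sum_{q=1}^{F_{l-1}}\sum_{k=0}^{K-1}h_k^{lpq}e^{-k\mathbf L}\mathbf x_{l-1}^q\Big),\qquad p\le F_l,\quad l\le L.\tag{2}$$

**Assumption 1 (Architecture).** The numbers $L,K,F_0,\dots,F_L$ are fixed. The coefficients $\mathbf H$ range over a fixed compact set $\mathcal H\subset\mathbb R^P$. The nonlinearity $\sigma$ is $1$-Lipschitz with $\sigma(0)=0$.

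### B. Sampled Graphs and Manifolds

Let $X_1,\dots,X_N$ be i.i.d. from a probability space $(\mathcal X,\mu)$. Let $W:\mathcal X^2\to[0,\kappa]$ be symmetric and measurable, and set $w_{ij}=W(X_i,X_j)/N$ for $i\ne j$. The edge weights and the expected degrees are bounded, respectively, by
$$w=\kappa/N,\qquad D=\sup_x\int W(x,y)\,d\mu(y).$$
The graph signals $\mathbf x,\mathbf y$ are the values at the sample of an input $f$ and a target $g$.

**Assumption 2 (Signals and loss).** All features of $f$ and $g$ take values in $[-1,1]$. The empirical risk is
$$R_E(\mathbf H)=\frac1N\sum_i\ell\big(\mathbf\Phi(\mathbf H,\mathbf L,\mathbf x)_i,\mathbf y_i\big),$$
where $\ell\ge0$ is $1$-Lipschitz in its first argument and $\ell(y,y)=0$.

Node-averaged losses are those of [2]. They are a subclass of the losses allowed in [1].

Let $\mathcal M$ be a smooth closed $d$-dimensional submanifold of a Euclidean space. The *$\epsilon$-graph*, for $\epsilon\le1$, is given by
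$$W(x,y)=\kappa\,\mathbf 1\{\|x-y\|\le\epsilon\},\qquad\kappa=c_d\,\epsilon^{-d-2}.$$
Any fixed normalization $c_d>0$ is allowed. The next assumption collects the distributional hypotheses stated in [1]. Our upper bounds do not need it.

**Assumption 3 (Manifold model).** The measure $\mu$ has a density on $\mathcal M$ with $0<\rho_{\min}\le\rho\le\rho_{\max}<\infty$. The input $f$ is bandlimited, that is, a finite combination of eigenfunctions of $\mathcal L_\rho=-\frac1{2\rho}\operatorname{div}(\rho^2\nabla\,\cdot)$.

Throughout, $c$ and $C$ denote positive constants independent of $N$, $\epsilon$ and $\delta$.

## III. Stability and Generalization Analysis of GNNs via Node Deletion

### A. The Effect of Deleting a Node

Let $\mathbf L^{(i)}$ be the Laplacian obtained by removing all edges at node $i$. The effect of this deletion on a diffusion is bounded by the heat that flowed through $i$.

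**Proposition 1.** *On any weighted graph, for any signal $v$ and any $t\ge0$, the numbers $\gamma_i(t,v)=\|e^{-t\mathbf L}v-e^{-t\mathbf L^{(i)}}v\|_1$ satisfy*
$$\max_i\gamma_i(t,v)\le\frac{4t\Delta}N\|v\|_\infty,\qquad\sum_i\gamma_i(t,v)^2\le\frac{4t\Delta}N\|v\|_2^2.$$

Squaring and summing the first bound would give order $\Delta^2/N$. The second bound saves a factor $\Delta$, because the energy of $v$ can be dissipated only once. This saving survives the nonlinearities.

**Corollary 1.** *Under Assumptions 1 and 2, fix $\mathbf H\in\mathcal H$ and put*
$$Z=R_E(\mathbf H),\qquad Z_i=\frac1N\sum_{j\ne i}\ell\big(\mathbf\Phi(\mathbf H,\mathbf L^{(i)},\mathbf x)_j,\mathbf y_j\big).$$
*Then $Z_i$ does not depend on $X_i$. With $C$ depending only on the architecture,*
$$\max_i|Z-Z_i|\le\frac{C(1+\Delta)}N,\qquad\sum_i(Z-Z_i)^2\le\frac{C(1+\Delta)}N.\tag{3}$$

### B. Generalization of GNNs

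**Theorem 1.** *Under Assumptions 1 and 2, for every $(\mathcal X,\mu)$, every kernel $W$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|GA|\le\sup_{\mathbf H\in\mathcal H}|R_S(\mathbf H)-R_E(\mathbf H)|\le C\sqrt{\frac{\big(1+D+w\log\frac N\delta\big)\log\frac N\delta}N}.$$
*The constant $C$ depends only on the architecture.*

**Corollary 2.** *Under Assumptions 1 and 2, each of the following holds for the $\epsilon$-graph with probability at least $1-\delta$.*

*(a) For every probability measure $\mu$, with $C$ depending only on the architecture and $c_d$,*
$$|GA|\le C\sqrt{\frac{\log(N/\delta)}{N\epsilon^{d+2}}}.$$

*(b) If $\mu$ has a density $\rho\le\rho_{\max}$ on $\mathcal M$ and $N\epsilon^d\ge\log(N/\delta)$, then, with $C$ depending also on $\mathcal M$ and $\rho_{\max}$,*
$$|GA|\le C\sqrt{\frac{\log(N/\delta)}{N\epsilon^2}}.$$

*Proof.* The risks are bounded, so we may assume $\log(N/\delta)\le N$. Then $D$ and $w\log(N/\delta)$ are both at most $\kappa$, which gives (a). In (b), a ball of radius $\epsilon$ has measure at most $C\epsilon^d$, so both quantities are at most $C\epsilon^{-2}$. ∎

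At $\epsilon=\epsilon_*$ the two bounds become
$$C\Big(\frac{\log(N/\delta)}N\Big)^{\frac1{d+4}}\qquad\text{and}\qquad C\Big(\frac{\log(N/\delta)}N\Big)^{\frac12-\frac1{d+4}}.\tag{4}$$
The first is the bound of [1], including its logarithm. Here it is obtained with no density, band limit or eigengap.

**Remark 1.** Theorem 1 compares two graphs of the same size. It makes no claim that either GNN is close to an MNN.

## IV. Lower Bounds

Both examples use the same *test problem*, which has one low-pass filter with one parameter:
$$\mathbf\Phi(h,\mathbf L,\mathbf x)=\operatorname{ReLU}(he^{-\mathbf L}\mathbf x),\qquad h\in[0,1].$$
The signals are $f=g$, with values in $[0,1]$. The loss is the Huber loss, which is $1$-Lipschitz and equals $\frac12(a-y)^2$ for $|a-y|\le1$.

Then $R_E(h)=\frac12\|he^{-\mathbf L}\mathbf x-\mathbf x\|_2^2$. This is nonincreasing on $[0,1]$, because $e^{-2\mathbf L}\preceq e^{-\mathbf L}$. Both minima in (1) are therefore attained at $h=1$, and
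$$GA=\mathbb ET-T,\qquad T=\langle\mathbf x,\psi(\mathbf L)\mathbf x\rangle,\qquad\psi(a)=\tfrac12(1-e^{-a})^2.\tag{5}$$
An isolated node has zero loss. Hence Corollary 1 applies with $Z=T$ and $Z_i=T_i:=\langle\mathbf x,\psi(\mathbf L^{(i)})\mathbf x\rangle$.

### A. Dumbbells

The first example joins pairs of heavy clusters by lightly sampled bridges.

**Theorem 2.** *For every $\mathcal M$ there are $c,C>0$ with the following property. Let $\epsilon\le c$ and $N\epsilon^{d+2}\ge C$, and let $m$ be an integer with $1\le m\le c\epsilon^{-d}$. There are a density $\rho\le C/(m\epsilon^d)$ with $D=\kappa/m$ and a signal $f$ for which the test problem satisfies*
$$\mathbb P\Big(GA\ge c\sqrt{\frac{D\log(1/\delta)}N}\Big)>\delta\qquad\text{whenever }e^{-N/D}\le\delta\le c.$$

The choice $m=1$ corresponds to Corollary 2(a), and $m=\lfloor c\epsilon^{-d}\rfloor$ to Corollary 2(b). For $\delta=1/N$, $\epsilon=\epsilon_*$ and large $N$, all the conditions hold. Both bounds in (4) are then attained up to constants.

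### B. A Fixed Bow-Tie Density

The dumbbell densities vanish on open sets and depend on $\epsilon$. A better exponent might therefore still hold under Assumption 3, with constants depending on $\rho$ and $f$. The next example rules this out.

Embed $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ isometrically in $\mathbb R^{2d}$ as a product of circles. Let $(r,\vartheta)$ be the polar coordinates of $(z_1,z_2)\in[-\frac12,\frac12]^2$. Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ for $r\le\frac14$ and to $0$ for $r\ge\frac13$. Define
$$\rho_\beta(z)\propto\exp\big(\beta\,\chi(r)\cos^2\vartheta\big).\tag{6}$$
This density lies between $e^{-\beta}$ and $e^\beta$, and it is smooth off $\{r=0\}$. Two dense wedges meet at that set. For large $\beta$, the roughly $N\epsilon^2$ nodes near their common tip carry a disproportionate share of the heat flow.

**Theorem 3.** *Let $d\ge2$ and $\eta\in(0,\frac12]$. There are $\beta,\epsilon_0,C>0$ and an eigenfunction $\phi$ of $\mathcal L_{\rho_\beta}$ with $|\phi|\le\frac12$ such that the following holds. For the test problem with density $\rho_\beta$ and $f=g=\frac12+\phi$, for all $\epsilon\le\epsilon_0$ and all $N\ge\epsilon^{-d-3}$,*
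$$\mathbb P\Big(|GA|\ge\frac{\epsilon^\eta}{\epsilon\sqrt N}\Big)\ge1-C\epsilon^{\eta/2},\qquad\mathbb E\max(GA,0)\ge\frac{\epsilon^\eta}{4\epsilon\sqrt N}.$$

### C. The Exponent in the Number of Nodes

The bound of [1] is interpreted there as a slope of $\log GA$ against $\log N$. We can now identify the best slope that can be guaranteed. Take $\delta=1/N$ and $\epsilon=\epsilon_*$. Call an exponent $a$ *admissible* if every fixed problem satisfying Assumptions 1–3 has a constant $C$ such that, for all large $N$,
$$\mathbb P\big(GA\le CN^{-a}\log^CN\big)\ge1-1/N.$$

**Corollary 3.** *For $d\ge2$, the largest admissible exponent is $\frac12-\frac1{d+4}$.*

*Proof.* This exponent is admissible by Corollary 2(b). If $a$ is admissible, the problem of Theorem 3 satisfies $\mathbb E\max(GA,0)\le CN^{-a}\log^CN+1/N$. Theorem 3 then forces $a\le\frac12-\frac{1-\eta}{d+4}$. Let $\eta\to0$. ∎

**Remark 2.** Assumption 3 takes the hypotheses of [1] as stated. The spectral theorem [4] used in the proof there assumes a more regular density. Theorem 3 relies on the discontinuity of (6), and we do not claim that Corollary 2(b) is tight for a fixed smooth positive density.

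## V. Conclusion

For fixed GNN architectures with diffusion filters, bounded signals and node-averaged Lipschitz losses, generalization from one graph is controlled by the square root of the weighted degree. At the bandwidth of [1], the best exponent is $\frac1{d+4}$ for arbitrary distributions and $\frac12-\frac1{d+4}$ for bounded densities. When $d\ge2$, the second exponent remains the best possible for fixed densities bounded away from zero and fixed bandlimited signals.

## Appendix

### A. Proofs of Proposition 1 and Corollary 1

Let $u(s)=e^{-s\mathbf L}v$. Duhamel's formula reads
$$e^{-t\mathbf L^{(i)}}v-e^{-t\mathbf L}v=\int_0^te^{-(t-s)\mathbf L^{(i)}}(\mathbf L-\mathbf L^{(i)})u(s)\,ds.\tag{7}$$
The vector $(\mathbf L-\mathbf L^{(i)})u$ has entry $w_{ij}(u_j-u_i)$ at $j\ne i$ and entry $\sum_jw_{ij}(u_i-u_j)$ at $i$. By contraction in $\|\cdot\|_1$,
$$\gamma_i\le\frac2N\int_0^t\sum_jw_{ij}|u_i(s)-u_j(s)|\,ds.$$
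This gives the first bound. By Cauchy–Schwarz and $\frac d{ds}\|u\|_2^2=-2\mathcal E(u)$,
$$\sum_i\gamma_i^2\le\frac{4t\Delta}{N^2}\int_0^t\sum_{i,j}w_{ij}(u_i-u_j)^2\,ds=\frac{4t\Delta}N\int_0^t2\mathcal E(u)\,ds\le\frac{4t\Delta}N\|v\|_2^2.$$
This proves Proposition 1.

For Corollary 1, node $i$ is isolated in $\mathbf L^{(i)}$, so the other outputs do not depend on $X_i$. By contraction in $\|\cdot\|_\infty$, all features and losses are bounded by a constant. Let $\tilde{\mathbf x}_l^p$ denote the features computed with $\mathbf L^{(i)}$. From (2),
$$\|\mathbf x_l^p-\tilde{\mathbf x}_l^p\|_1\le\sum_{q,k}|h_k^{lpq}|\Big(\gamma_i(k,\mathbf x_{l-1}^q)+\|\mathbf x_{l-1}^q-\tilde{\mathbf x}_{l-1}^q\|_1\Big).$$
The inputs agree, so induction on $l$ gives
$$|Z-Z_i|\le\frac CN+C\sum_{l,q,k}\gamma_i(k,\mathbf x_{l-1}^q).$$
The signals on the right are features of the intact graph, and so do not depend on $i$. Applying Proposition 1 to each of them proves (3). ∎

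### B. Proof of Theorem 1

**Lemma 1.** *Let $Z\in[0,B]$ be a function of independent variables $X_1,\dots,X_N$, and let $Z_i$ be a function of the variables other than $X_i$. Let $t\ge1$ and $0<v\le1/t$. Suppose that, outside an event of probability at most $e^{-2t}/(16Nt)$,*
$$\max_i|Z-Z_i|\le v,\qquad\sum_i(Z-Z_i)^2\le v.$$
*Then $|Z-\mathbb EZ|\le6\sqrt{vt}+2Be^{-t}$ with probability at least $1-2e^{-t}$.*

*Proof.* Put $\theta=3\sqrt{vt}$. Let $Y$ and $Y_i$ be $(Z-z_0)/\theta$ and $(Z_i-z_0)/\theta$ clipped to $[-1,1]$. By continuity, we can choose $z_0\in[0,B]$ so that $\mathbb EY=0$.

Write $\omega(x)=e^x-1-x$. The modified logarithmic Sobolev inequality [8, Theorem 6.6] states that, for every real $s$,
$$s\,\mathbb E[Ye^{sY}]-\mathbb Ee^{sY}\log\mathbb Ee^{sY}\le\mathbb E\sum_ie^{sY}\omega\big(s(Y_i-Y)\big).$$
Let $|s|\le2t$. On the good event $|s(Y_i-Y)|\le1$, and $\omega(x)\le x^2$ for $|x|\le1$. The sum is then at most $s^2e^{sY}/(9t)$. On the bad event, Taylor's theorem bounds the sum by $2Ns^2e^{2t}$. Since $\mathbb Ee^{sY}\ge1$, the right side is at most $\frac{s^2}{4t}\mathbb Ee^{sY}$.

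Thus $s^{-1}\log\mathbb Ee^{sY}$ has derivative at most $1/(4t)$, and it tends to $0$ at $s=0$. It follows that $\mathbb Ee^{\pm2tY}\le e^t$, and therefore
$$\mathbb P(|Z-z_0|\ge\theta)=\mathbb P(|Y|=1)\le2e^{-t}.$$
In particular $|\mathbb EZ-z_0|\le\theta+2Be^{-t}$, which proves the lemma. ∎

Given $X_i$, the degree of node $i$ divided by $w$ is a sum of independent $[0,1]$-valued variables with total mean at most $D/w$. The expectation of its exponential is at most $e^{2D/w}$. For $t\ge\max(2,\log N)$ we get
$$\mathbb P(\Delta>2D+6wt)\le Ne^{-6t}\le\frac{e^{-2t}}{16Nt}.$$
By Corollary 1, Lemma 1 applies to $R_E(\mathbf H)$ with $v=C(1+D+wt)/N$ whenever $vt\le1$. Hence, with probability at least $1-2e^{-t}$,
$$|R_E(\mathbf H)-R_S(\mathbf H)|\le C\sqrt{(1+D+wt)\,t/N}.$$
When $vt>1$, this holds because the risks are bounded.

By contraction in $\|\cdot\|_\infty$, both risks are $C$-Lipschitz in $\mathbf H$, uniformly over graphs. A union bound over a $1/N$-net of $\mathcal H$ with at most $(CN)^P$ points, with $t=C\log(N/\delta)$, completes the proof. ∎

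### C. Proof of Theorem 2

**Construction.** Choose $m$ points of $\mathcal M$ at mutual Euclidean distance at least $10\epsilon$. This is possible for $m\le c\epsilon^{-d}$. Along a geodesic through the $k$-th point, place geodesic balls $U_k^-,U_k^0,U_k^+$ of radius $\epsilon/10$, centered at arclengths $-\frac34\epsilon,0,\frac34\epsilon$.

For small $\epsilon$, two points of the same dumbbell are adjacent unless one lies in $U_k^-$ and the other in $U_k^+$. No point of $\mathcal M$ is adjacent to two dumbbells.

Let $\mu_p$ spread mass $p/m$ uniformly on each $U_k^0$ and mass $(1-p)/(2m)$ uniformly on each $U_k^\pm$. Its density is at most $C/(m\epsilon^d)$, and $D=\kappa/m\ge c_d\epsilon^{-2}$. Let $f$ equal $0,\frac12,1$ on $U_k^-,U_k^0,U_k^+$, and $0$ elsewhere. The example is $\mu_{1/D}$.

By the choice of constants in the theorem, we may assume that $w$ is small, that $D$ is large and that $\log m\le D$. Below, $p$ ranges over $[\frac1{2D},\frac1D]$.

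**The mean.** Suppose a dumbbell has $n_-,b,n_+$ nodes in its three balls, with $n=n_-+n_+\ge1$. On this dumbbell, $\mathbf x$ is the orthogonal sum of a constant and two further components.

- The first equals $f-n_+/n$ on $U^\pm$ and $0$ on $U^0$. It has eigenvalue $wb$, and its sum of squares is $n_+n_-/n$.
- The second is a multiple of the vector equal to $b$ on $U^\pm$ and $-n$ on $U^0$. It has eigenvalue $w(n+b)$, and its sum of squares is $\frac{nb}{n+b}(\frac{n_+}n-\frac12)^2$.

Given $(n,b)$, the count $n_+$ is binomial with parameters $n$ and $\frac12$. The conditional expected contribution of the dumbbell to $T$ is therefore $G(n,b)/(4N)$, where
$$G(n,b)=(n-1)\psi(wb)+\frac b{n+b}\psi\big(w(n+b)\big)\quad(n\ge1),\qquad G(0,b)=0.$$

Differentiate the product measure in $p$, one sample point at a time. Let $(n,b)$ now be the counts of one dumbbell among $N-1$ points. Using $0\le\psi\le\frac12$,
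$$\frac d{dp}\mathbb E_pT=\frac14\mathbb E_p\big[G(n,b+1)-G(n+1,b)\big]\ge\frac14\mathbb E_p\big[n\big(\psi(wb+w)-\psi(wb)\big)\big]-\frac14.$$
The variable $wb$ has mean in $[\frac14,1]$ and variance at most $w$. The variable $wn$ has mean at least $D/4$ and variance at most $wD$. By Chebyshev's inequality, with probability at least $\frac12$ both $wb\in[\frac18,2]$ and $wn\ge D/8$. The function $\psi$ is increasing, and $\psi'$ is bounded below on $[\frac18,3]$. So there is an absolute constant $c_1>0$ such that, for large $D$,
$$\frac d{dp}\mathbb E_pT\ge c_1D.\tag{8}$$

**The variance.** Let $N_k$ be the number of nodes in dumbbell $k$. Then $\Delta\le\max_kwN_k$ and $\mathbb E_pe^{wN_k}\le e^{2D}$. Hence $\mathbb E_p\Delta\le2D+\log m\le3D$. The Efron–Stein inequality [8, Theorem 3.1] and (3) give
$$\operatorname{Var}_pT\le\sum_i\mathbb E_p(T-T_i)^2\le CD/N.\tag{9}$$

**The tail.** Put
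$$s=\tfrac12\sqrt{D\log(1/\delta)/N}\le\tfrac12,\qquad p_0=1/D,\qquad p_1=(1-s)/D.$$
Let $E$ be the event $\{T\le\mathbb E_{p_0}T-c_1s/2\}$. By (8), $\mathbb E_{p_1}T\le\mathbb E_{p_0}T-c_1s$. By (9), $\mathbb P_{p_1}(E)\ge1-C/\log(1/\delta)\ge\frac12$ for small $\delta$.

Under $\mathbb P_{p_0}$, the likelihood ratio $d\mathbb P_{p_1}/d\mathbb P_{p_0}$ has second moment
$$\Big(1+\frac{(p_0-p_1)^2}{p_0(1-p_0)}\Big)^N\le e^{2Ns^2/D}=\delta^{-1/2}.$$
Cauchy–Schwarz gives $\mathbb P_{p_0}(E)\ge\frac14\delta^{1/2}>\delta$. By (5), $GA\ge c_1s/2$ on $E$. ∎

### D. Proof of Theorem 3

We construct a singular eigenfunction and show that its samples nearly form an eigenvector of $\mathbf L$. We then show that the nodes near the singularity have a large total effect on $T$, which prevents $T$ from concentrating. Constants may depend on $d$, $c_d$ and $\eta$.

**Lemma 2.** *For every $\alpha_0>0$ there are $\beta,\nu,r_0>0$, $\alpha\in(0,\alpha_0]$ and $\phi\in H^1(\mathbb T^d)$ with $|\phi|\le\frac12$ such that, for $\rho=\rho_\beta$,*
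$$-\operatorname{div}(\rho^2\nabla\phi)=\nu\rho\phi,\qquad|\nabla^k\phi|\le Cr^{\alpha-k}\quad(k=0,1,2),$$
$$\int_{r\le R}|\nabla\phi|^2\ge cR^{2\alpha}\quad(R\le r_0).$$

*Proof.* It suffices to treat $d=2$ and extend $\phi$ constantly in the other variables. We use the maximum principles, Hopf's lemma and interior estimates from [16].

Put $a=\rho^2$. Let $\phi\ge0$ minimize $\int a|\nabla\phi|^2/\int\rho\phi^2$ over $H_0^1$ of the cylinder $\{0<z_1<\frac12\}$, with minimum $\nu>0$. Since $\rho$ is even in $z_1$, the odd extension of $\phi$ solves the equation weakly on the torus. It is smooth off the origin and positive in the cylinder. By Hopf's lemma, $\partial_1\phi>0$ on $\{z_1=0,\ r>0\}$.

For $r\le\frac14$, the coefficient $a$ depends only on $\vartheta$. Let $\alpha^2>0$ and $\Theta>0$ be the first Dirichlet eigenpair of
$$-(a\Theta')'=\alpha^2a\Theta\qquad\text{on }(-\tfrac\pi2,\tfrac\pi2).$$
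Testing with $\cos\vartheta$ gives $\alpha^2\le\int a\sin^2\vartheta\big/\int a\cos^2\vartheta$. This tends to $0$ as $\beta\to\infty$, because $a\propto e^{2\beta\cos^2\vartheta}$ concentrates at $\vartheta=0$. Fix $\beta$ so that $\alpha\le\alpha_0$.

Put $B_0=r^\alpha\Theta$ and $B_1=(1-\gamma r^2)B_0$, with $\gamma=\nu/(4\rho_{\min})$. On the half disk $\{r<\frac14,\ z_1>0\}$, both functions lie in $H^1$, vanish on the diameter, and satisfy
$$\operatorname{div}(a\nabla B_0)=0,\qquad-\operatorname{div}(a\nabla B_1)=4\gamma(1+\alpha)aB_0\ge\nu\rho B_1.$$
Choose $r_0<\frac14$ so small that $\gamma r_0^2\le\frac12$ and the form $\int(a|\nabla v|^2-\nu\rho v^2)$ is positive definite on $H_0^1$ of the half disk of radius $r_0$.

On the arc $r=r_0$, both $\phi$ and $B_0$ are positive, with simple zeros at the two ends. Their ratio there lies between two positive constants. Apply the weak maximum principle to the supersolutions $\phi-cB_0$ of $-\operatorname{div}(a\nabla\cdot)$ and $CB_1-\phi$ of $-\operatorname{div}(a\nabla\cdot)-\nu\rho$. This gives
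$$cB_0\le\phi\le CB_0\qquad\text{on }\{r<r_0,\ z_1>0\}.$$

Hence $|\phi|\le Cr^\alpha$ everywhere. Near the origin $\rho$ is invariant under dilations, so interior estimates on rescaled annuli give the derivative bounds.

For $r\le r_0$ we have $\phi\ge cr^\alpha$ at $\vartheta=0$ and $\phi=0$ at $\vartheta=\frac\pi2$. Thus $\int|\partial_\vartheta\phi|^2d\vartheta\ge cr^{2\alpha}$. Integrating against $dr/r$ gives the last claim. Finally, rescale $\phi$ so that $|\phi|\le\frac12$. ∎

From now on, take $\alpha_0=\min(\frac\eta4,\frac1{d+2})$, let $\epsilon$ be small, and let $N\ge\epsilon^{-d-3}$. Put
$$\sigma_d=\int_{|\xi|\le1}\xi_1^2\,d\xi,\qquad\lambda=\tfrac12c_d\sigma_d\nu,\qquad\boldsymbol\phi=(\phi(X_i))_{i\le N}.$$
For $\epsilon\le R\le r_0$, let $A=\{i:r(X_i)\le R\}$ and
$$\mathcal E_A(u,v)=\frac1N\sum_{i\in A}\sum_jw_{ij}(u_i-u_j)(v_i-v_j),\qquad J=\mathcal E_A(\boldsymbol\phi,\boldsymbol\phi)^{1/2}.$$
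As quadratic forms, $0\le\mathcal E_A\le2\mathcal E$.

**Lemma 3.** *There is an event $\Omega$ with $\mathbb P(\Omega^c)\le e^{-c/\epsilon}$ on which the following hold, with constants independent of $R$.*

*(a) $\Delta\le C\epsilon^{-2}$, $\ |A|\le CNR^2$ and $\mathcal E(\boldsymbol\phi)\le C$.*

*(b) $J\ge cR^\alpha-C\epsilon^\alpha$.*

*(c) $\mathcal E(e^{-s\mathbf L}\boldsymbol\phi-e^{-s\lambda}\boldsymbol\phi)\le C\epsilon^{2\alpha}$ for $0\le s\le2$.*

*Proof.* Put $\tau=\epsilon^{2\alpha}$ and divide the torus into cubes of side $1/\lceil1/(\tau\epsilon)\rceil$. Let $\Omega$ be the event that every cube $Q$ contains between $(1-\tau)N\mu(Q)$ and $(1+\tau)N\mu(Q)$ points. Since $N\tau^2(\tau\epsilon)^d\ge1/\epsilon$, Chernoff's bound and a union bound give $\mathbb P(\Omega^c)\le e^{-c/\epsilon}$. The first two claims of (a) follow by counting cubes.

*Passing to integrals.* Split each cube into sets $V_i$ of equal volume, one for each sample point in it. On $V_i$ define
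$$\pi(z)=X_i,\qquad\hat\rho(z)=\frac1{N|V_i|},\qquad\hat v(z)=v_i\ \text{ for a graph signal }v.$$
Then $|\pi(z)-z|\le C\tau\epsilon$, and $\hat\rho$ is within a factor $1\pm\tau$ of the average of $\rho$ over the cube.

Write $\partial_\epsilon v(z,\xi)=(v(z+\epsilon\xi)-v(z))/\epsilon$. Let $\|\cdot\|_*$ be the $L^2$ norm on $\mathbb T^d\times\{|\xi|\le2\}$. We have the exact identities
$$\langle u,v\rangle=\int\hat\rho\,\hat u\,\hat v\,dz,\qquad\mathcal E(u,v)=\frac{c_d}2\iint q\;\partial_\epsilon\hat u\;\partial_\epsilon\hat v\,d\xi\,dz,\tag{10}$$
where
$$q(z,\xi)=\hat\rho(z)\,\hat\rho(z+\epsilon\xi)\,\mathbf 1\{\|\pi(z)-\pi(z+\epsilon\xi)\|\le\epsilon\}.$$
At this scale, chordal and geodesic distances agree up to a factor $1+O(\epsilon^2)$. The indicator is therefore $1$ for $|\xi|\le1-C\tau$ and $0$ for $|\xi|\ge1+C\tau$. In particular $q\le C$ everywhere, and $q\ge c$ for $|\xi|\le\frac12$. Splitting an increment into four equal steps gives
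$$\|\partial_\epsilon\hat v\|_*^2\le C\mathcal E(v).\tag{11}$$

*Two approximations.* With $\hat\phi=\phi\circ\pi$, we claim that
$$\|\partial_\epsilon\hat\phi-\xi\cdot\nabla\phi\|_*\le C\epsilon^\alpha,\qquad\big\|(q-\rho^2\mathbf 1_{|\xi|\le1})\,\xi\cdot\nabla\phi\big\|_*\le C\epsilon^\alpha.\tag{12}$$
On $\{r\le10\epsilon\}$ we have $|\partial_\epsilon\hat\phi|\le C\epsilon^{\alpha-1}$ and $|\nabla\phi|\le Cr^{\alpha-1}$. This region contributes $O(\epsilon^{2\alpha})$ to both squared norms.

On $\{r>10\epsilon\}$, Lemma 2 and $|\nabla\rho|\le C/r$ give
$$|\partial_\epsilon\hat\phi-\xi\cdot\nabla\phi|\le C\Big(\tau+\frac\epsilon r\Big)r^{\alpha-1},\qquad\int_{|\xi|\le2}|q-\rho^2\mathbf 1_{|\xi|\le1}|^2d\xi\le C\Big(\tau+\frac{\epsilon^2}{r^2}\Big).$$
This region contributes at most $C\int_{10\epsilon}^1(\tau+\epsilon^2r^{-2})\,r^{2\alpha-1}dr\le C\epsilon^{2\alpha}$, which proves (12).

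The last claim of (a) follows from (10) and (12). If $r(z)\le R/2$, then $r(\pi(z))\le R$. Hence
$$J^2\ge c\iint_{r\le R/2,\ |\xi|\le1/2}(\partial_\epsilon\hat\phi)^2\,d\xi\,dz,$$
and (b) follows from (12) and Lemma 2.

*The residual.* For a graph signal $v$, define
$$\bar v(z)=\frac1{2\sigma_d}\int_{|\xi|\le1}(1-|\xi|^2)\,\hat v(z+\epsilon\xi)\,d\xi.$$
The kernel is Lipschitz and integrates to one. Therefore
$$\sigma_d\nabla\bar v=\int_{|\xi|\le1}\xi\,\partial_\epsilon\hat v\,d\xi,\qquad\|\bar v-\hat v\|_{L^2}\le C\epsilon\|\partial_\epsilon\hat v\|_*.$$
By (10)–(12) and the equation for $\phi$,
$$\mathcal E(\boldsymbol\phi,v)=\frac{c_d\sigma_d}2\int\rho^2\nabla\phi\cdot\nabla\bar v+O\big(\epsilon^\alpha\mathcal E(v)^{1/2}\big)=\lambda\int\rho\phi\,\hat v+O\big(\epsilon^\alpha\mathcal E(v)^{1/2}\big).$$
Splitting again at $r=10\epsilon$ shows that $|\hat\rho\hat\phi-\rho\phi|\le C\epsilon^\alpha$. Thus
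$$|\langle(\mathbf L-\lambda)\boldsymbol\phi,v\rangle|\le C\epsilon^\alpha\big(\|v\|_2^2+\mathcal E(v)\big)^{1/2}\quad\text{for all }v.$$
Equivalently, $\|(1+\mathbf L)^{-1/2}(\mathbf L-\lambda)\boldsymbol\phi\|_2\le C\epsilon^\alpha$. For $a\ge0$ and $0\le s\le2$,
$$|e^{-sa}-e^{-s\lambda}|\le C\,\frac{|a-\lambda|}{1+a}.$$
Claim (c) follows by expanding in eigenvectors of $\mathbf L$. ∎

**Lemma 4.** *There is a constant $\Gamma\ge1$ such that, for $R=\Gamma\epsilon$ and small $\epsilon$,*
$$\sum_{i\in A}(T-T_i)\ge2\epsilon^{2\alpha}\qquad\text{on }\Omega.$$

*Proof.* Both $\psi(\mathbf L)$ and $\psi(\mathbf L^{(i)})$ annihilate constants, so we may replace $\mathbf x$ by $\boldsymbol\phi$ in $T$ and $T_i$. Put $u(s)=e^{-s\mathbf L}\boldsymbol\phi$ and $u^{(i)}(s)=e^{-s\mathbf L^{(i)}}\boldsymbol\phi$.

Since $\psi(a)=\frac12-e^{-a}+\frac12e^{-2a}$, we have $T-T_i=I_i(1)-\frac12I_i(2)$, where $I_i(t)=\langle\boldsymbol\phi,u^{(i)}(t)-u(t)\rangle$. By (7),
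$$I_i(t)=\frac1N\int_0^t\sum_jw_{ij}\big(u_i(s)-u_j(s)\big)\big(u_i^{(i)}(t-s)-u_j^{(i)}(t-s)\big)\,ds.\tag{13}$$

We next replace $u^{(i)}$ by $u$ in (13). In (7), the source has entries of size at most $w$ away from $i$, and $e^{-s\mathbf L^{(i)}}$ does not mix node $i$ with the others. For times up to $2$, this gives $|u_j^{(i)}-u_j|\le2w$ when $j\ne i$. Also $|u_i^{(i)}-u_i|\le1$. For $t\le2$, the replacement therefore changes $I_i(t)$ by at most
$$\frac1N\int_0^2\Big(|(\mathbf Lu(s))_i|+2w\sum_jw_{ij}|u_i(s)-u_j(s)|\Big)ds.$$
By Cauchy–Schwarz, the sum of these errors over $i\in A$ is at most
$$\sqrt{\frac{|A|}N}\int_0^2\Big(\|\mathbf Lu(s)\|_2+2w\sqrt{2\Delta\,\mathcal E(u(s))}\Big)ds\le CR.$$
Here we used Lemma 3(a), the bounds $\|\mathbf Lu(s)\|_2^2\le\mathcal E(\boldsymbol\phi)/s$ and $\mathcal E(u(s))\le\mathcal E(\boldsymbol\phi)$, and $w\le c_d\epsilon$.

By Lemma 3(c) and Cauchy–Schwarz for $\mathcal E_A$,
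$$\sum_{i\in A}I_i(t)=\int_0^t\mathcal E_A\big(u(s),u(t-s)\big)\,ds+O(R)=te^{-\lambda t}J^2+O(\epsilon^\alpha J+\epsilon^{2\alpha}+R).$$
Consequently
$$\sum_{i\in A}(T-T_i)\ge(e^{-\lambda}-e^{-2\lambda})J^2-C(\epsilon^\alpha J+\epsilon^{2\alpha})-CR.$$
By Lemma 3(b), $J\ge(c\Gamma^\alpha-C)\epsilon^\alpha$. Fix $\Gamma$ so large that the first two terms together are at least $3\epsilon^{2\alpha}$. Since $2\alpha<1$, we have $CR\le\epsilon^{2\alpha}$ for small $\epsilon$. ∎

**Completion of the proof.** Take $R=\Gamma\epsilon$, and put
$$p=\mu(r\le R)\le C\epsilon^2,\qquad\zeta_i=\mathbf 1\{i\in A\}-p,\qquad S=\sum_i\zeta_i(T-T_i).$$
By (3), $\sum_i|T-T_i|\le C\sqrt{1+\Delta}$. On $\Omega$, Lemmas 3 and 4 then give
$$S\ge2\epsilon^{2\alpha}-C\epsilon\ge\epsilon^{2\alpha}.$$
Off $\Omega$ we still have $\Delta\le c_d\epsilon^{-d-2}$. Since $\mathbb P(\Omega^c)\le e^{-c/\epsilon}$, for small $\epsilon$,
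$$\mathbb E\big[|S|\mathbf 1_{\Omega^c}\big]\le\epsilon,\qquad\mathbb E\sum_i(T-T_i)^2\le\frac C{N\epsilon^2}.$$

Let $s=\epsilon^\eta/(\epsilon\sqrt N)$ and $\varphi(y)=\tanh((y-\mathbb ET)/s)$. Then $0\le\varphi'\le1/s$ and $|\varphi''|\le1/s^2$. Moreover $\varphi'(y)\ge1/(3s)$ when $|y-\mathbb ET|\le s$.

Each $\zeta_i$ is centered and independent of $T_i$. By Taylor's theorem,
$$\sqrt{Np}\ \ge\ \mathbb E\Big[\varphi(T)\sum_i\zeta_i\Big]=\sum_i\mathbb E\big[(\varphi(T)-\varphi(T_i))\zeta_i\big]\ \ge\ \mathbb E[\varphi'(T)S]-\frac C{s^2N\epsilon^2}.$$
Multiplying by $s$ and using (5),
$$\frac{\epsilon^{2\alpha}}3\,\mathbb P\big(\{|GA|\le s\}\cap\Omega\big)\le C\epsilon^\eta+\epsilon+\frac{C\epsilon^{-\eta}}{\epsilon\sqrt N}\le C\epsilon^\eta.$$
The last step uses $\epsilon\sqrt N\ge\epsilon^{-3/2}$ and $\eta\le\frac12$. Since $2\alpha\le\eta/2$, we obtain $\mathbb P(|GA|\le s)\le C\epsilon^{\eta/2}$, which is the first claim.

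Finally, $\mathbb E\,GA=0$ by (5). For small $\epsilon$ this gives $\mathbb E\max(GA,0)=\frac12\mathbb E|GA|\ge s/4$. ∎
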